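# Lower bounds for 2–isotonic regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a partially ordered set of $n$ points, each carrying an observation $y_x$ and a weight $w_x\ge 0$. The 2–isotonic $l_q$–regression problem asks for two isotonic functions $f,g$ on $X$ minimizing
$$\sum_{x\in X} w_x\min\{|y_x-f(x)|,\ |y_x-g(x)|\}^q .$$
Chepoi, Cogneau and Fichet solved the unweighted $l_\infty$ version in $O(n^2\log n)$ operations. We solve that version in time linear in the size of the covering graph, and prove lower bounds for finite $q$.

First consider convex programs that describe the problem exactly for all weights at once. For $1<q<\infty$ there are data on a total order for which such a program needs $n^{\Omega(\log n)}$ constraints, if each constraint involves at most $n^{1/20}$ linear forms. In particular, the least squares problem has no second–order cone formulation of polynomial size. For $q=1$, the worst–case size of a linear formulation on a total order is $\Theta(n^2)$. These bounds are unconditional.

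For weighted points in $\mathbb R^4$ and integer $q$, a strongly subquadratic algorithm would give an exponential speed–up for the satisfiability of general Boolean circuits. For $q=1$ the exponent 2 is attained.

*Key words:* Isotonic regression, $L_q$–norm, partial ordering, extended formulation, lower bound.

*AMS subject classification:* 62G08, 68Q17, 90C25.

## 1 Introduction

Let $(X,\prec)$ be a poset with $n$ elements whose covering graph has $m$ arcs. A function $f:X\to\mathbb R$ is *isotonic* if $f(u)\le f(v)$ whenever $u\prec v$. Chepoi, Cogneau and Fichet [6] proposed to split $X$ into $p$ classes and to fit an isotonic function to each class. For $p=2$ and the Chebyshev norm they obtained an $O(n^2\log n)$ algorithm. We ask how far this result can be improved, and how much of it survives for the $l_q$–norms, which [6] treats for a single function.

An isotonic function on a subset of $X$ extends to $X$. We may therefore look for two isotonic functions $f,g$ on all of $X$ and assign each point to the nearer one. Passing to their minimum and maximum, we always assume $f\le g$. For $1\le q<\infty$, the *error vector* $e$ of the pair is given by
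$$e(x)=\min\{|y_x-f(x)|,\ |y_x-g(x)|\}^q ,$$
and the problem is to minimize $\sum_x w_xe(x)$. Equivalently, we minimize this linear function over the set
$$P_q=\operatorname{conv}\{\text{error vectors}\}+\mathbb R_+^X ,$$
which depends on $X$ and $y$ but not on the weights.

A *formulation of size $s$ and arity $r$* is a representation
$$P_q=\rho(F),\qquad F=\{u:\ \pi_l(u)\in C_l,\ l=1,\dots,s\}.$$
Here $u$ ranges over a finite–dimensional affine space, the maps $\rho$ and $\pi_l$ are affine, and the $C_l\subseteq\mathbb R^r$ are arbitrary convex sets. Auxiliary variables and linear equations are not counted. A linear program has arity 1. A second–order cone program can be rewritten with arity 3 and size linear in the total dimension of its cones.

For a single isotonic function the corresponding set has a formulation of size $n+m$ and arity 2: take $e(x)\ge|y_x-f(x)|^q$ for each point and $f(u)\le f(v)$ for each arc. This is the description of isotonic regression as a projection onto a polyhedral cone, used in [6]. Fast algorithms for that problem can be found in [18, 19], and flow methods now solve it to high accuracy in almost linear time [5]. Bach [4] treats a single function with non–convex losses. We know of no published lower bounds for two functions.

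Our results are as follows.

* For $1<q<\infty$ there are data on a total order for which every formulation of arity at most $n^{1/20}$ has size $n^{\Omega(\log n)}$ (Proposition 4). This is the main result.
* For $q=1$ and total orders, linear formulations of size $O(n^2)$ exist, and this order is best possible for every fixed arity (Propositions 2 and 3).
* For integer $q$ and weighted points of $\mathbb R^4$ with $L$–bit data, an $n^{2-\epsilon}L^{O(1)}$ algorithm would speed up general circuit satisfiability exponentially (Proposition 5). For $q=1$, time $n^{2+o(1)}L^{O(1)}$ is achievable in every fixed dimension (Proposition 2).
* For the unweighted $l_\infty$–criterion, the bound of [6] drops to $O(n+m)$ (Proposition 1).

The bounds on formulations start from the factorization method of Yannakakis [23] and of Gouveia, Parrilo and Thomas [12]. The work closest in spirit to Proposition 4 is that of Fawzi [8] and Saunderson [17]. They use infinite families of zeros to show that certain cones have no representation at all by small cones. We use such a family to reduce a question of size to a finite problem, which resembles binary search. We write $a_+=\max\{a,0\}$.

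## 2 2–Isotonic $l_\infty$– and $l_1$–regression problems

This section gives the upper bounds with which the lower bounds are to be compared. As in [20, 6], let $f^*(x)$ be the largest observation at or below $x$, and $f_*(x)$ the smallest observation at or above $x$. Both functions are isotonic and can be computed in $O(n+m)$ operations. Put
$$\epsilon^*=\tfrac12\max_{x\in X}\ \min\{f^*(x)-y_x,\ y_x-f_*(x)\}.$$

**Proposition 1** *The functions $f^*-\epsilon^*$ and $f_*+\epsilon^*$ solve the unweighted 2–isotonic $l_\infty$–regression problem. Given the covering graph, they can be found in $O(n+m)$ operations.*

**Proof:** For each $x$, one of the numbers $f^*(x)-y_x$ and $y_x-f_*(x)$ lies in $[0,2\epsilon^*]$. Hence $y_x$ is within $\epsilon^*$ of one of the two functions. If $\epsilon^*>0$, there is a chain $u\prec x\prec v$ with $y_u-y_x\ge2\epsilon^*$ and $y_x-y_v\ge 2\epsilon^*$. In any bipartition two of these points share a class, which forces an error of at least $\epsilon^*$. □

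For $q=1$ we use a layered network of the kind introduced in [13].

**Proposition 2** *The set $P_1$ has a linear formulation of size $O(n(n+m))$. For fixed $d$, the weighted 2–isotonic $l_1$–regression problem on $n$ points of $\mathbb R^d$, ordered coordinatewise and with $L$–bit integer data, can be solved in time $n^{2+o(1)}L^{O(1)}$.*

**Proof:** Let $t_1<\dots<t_k$ be the distinct observations. An ordinary isotonic $l_1$–regression can be chosen with values among the observations [18]. Applying this to each class, we see that for all weights some optimal pair has its values among the $t_j$. Hence such pairs suffice to generate $P_1$.

Let $F_{x,j}$ and $G_{x,j}$ be the indicators of $f(x)\le t_j$ and $g(x)\le t_j$. They equal 1 for $j=k$, and we set them to 0 for $j=0$. Monotonicity in $j$, isotonicity and $f\le g$ amount to $O(n(n+m))$ inequalities, each comparing two variables. For $a<b$, the indicator that neither $f(x)$ nor $g(x)$ belongs to $\{t_{a+1},\dots,t_b\}$ is
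$$(1-F_{x,b})+G_{x,a}+(F_{x,a}-G_{x,b})_+ .$$
Apply this to the observations within distance $t$ of $y_x$, and integrate over $t>0$. This expresses $e(x)$ as a non–negative combination of at most $k$ such terms. The problem is therefore a minimum cut problem with $O(n(n+m))$ arcs.

Now let the variables range over $[0,1]$, and require $e(x)$ to be at least the above combination, using one auxiliary variable for each positive part. Rounding all $F_{x,j},G_{x,j}$ at a common uniform random threshold preserves the comparisons, and preserves every term in expectation. So this linear system is a formulation of $P_1$.

The order on $n$ points of $\mathbb R^d$ is induced by an acyclic digraph with $O(n\log^dn)$ vertices and arcs, which can be built in $n^{1+o(1)}$ time [19]. Give its auxiliary vertices weight zero. The resulting network has $n^{2+o(1)}$ arcs. A maximum flow with $M$ arcs and $L$–bit capacities can be found in time $M^{1+o(1)}L^{O(1)}$ [5]. □

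## 3 2–Isotonic $l_q$–regression problem for total orders

### 3.1 A chain and its valid inequalities

For a fixed set $H\subseteq X$, let $P^0$ be the set of vectors of $P_q$ vanishing on $H$, and assume that it is non–empty. We need the following form of the factorization theorem of [23, 12].

**Lemma 1** *Suppose that $P_q$ has a formulation of size $s$ and arity $r$. Then there are maps $\gamma_1,\dots,\gamma_s:P^0\to\mathbb R^{r+1}$ with the following property. For every affine function $\psi$ that is non–negative on $P^0$, there are vectors $\psi_l\in\mathbb R^{r+1}$ such that*
$$\psi(e)=\sum_{l=1}^s\langle\psi_l,\gamma_l(e)\rangle\qquad(e\in P^0),$$
*and every term of the sum is non–negative on $P^0$.*

**Proof:** Let $F^0=F\cap\rho^{-1}(P^0)$, and let $A$ be its affine hull. The convex sets $K_l=A\cap\pi_l^{-1}(C_l)$ have intersection $F^0$, so they have a common interior point relative to $A$. In this situation the support function of the intersection is the infimal convolution of the support functions, and the infimum is attained [16, Corollary 16.4.1]. Thus $\psi\circ\rho$ is, on $A$, a sum of $s$ affine functions, the $l$th of which is non–negative on $K_l$.

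The set $K_l$ is a union of fibres of $\pi_l|_A$. An affine function that is non–negative on one fibre is constant on it, and hence on every fibre. So the $l$th summand is an affine function of $\pi_l$. Choose a preimage $u(e)\in F^0$ of each $e\in P^0$, and put $\gamma_l(e)=(1,\pi_l(u(e)))$. □

Fix a real $q\ge1$ and an integer $N\ge 1$. Put
$$\Delta=2N\lceil q2^{q-1}\rceil,\quad d_i=N+(i-1)\Delta/2,\quad \alpha_i=N+d_i,\quad \beta_i=3N+i\Delta .$$
Note that $\beta_{i-1}=\alpha_i+d_i$. Our chain $X_N$ has $4N+3$ elements:
$$h_0\prec u_1\prec v_1\prec h_1\prec\dots\prec u_N\prec v_N\prec h_N\prec c\prec c_0\prec c_1\prec\dots\prec c_N .$$
The observations are $\beta_i$ at $h_i$ and at $u_i$, $\alpha_i$ at $v_i$, $N$ at $c$, and $j$ at $c_j$. They are integers of order $N^2$ at most. We take $H=\{h_0,\dots,h_N,c_N\}$.

The lower function will pass under all the points $v_i$ at a common height $z$. The upper function can either visit $u_i$ and leave $v_i$ to the lower function, or stay at $\beta_{i-1}$ and serve $v_i$ itself. This choice is free for each $i$. To measure its cost, define for $\tau\in[0,N]$
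$$\varphi_{i,\tau}(z)=(\alpha_i-z)^q-(\alpha_i-\tau)^q,$$
$$L_{i,\tau}(e)=e(v_i)+\lambda\, e(u_i)-(\alpha_i-\tau)^q,\qquad\text{where }\ \lambda=\frac{(\alpha_i-\tau)^q-d_i^q}{\Delta^q}\ge0 .$$

**Lemma 2** *(a) For every error vector $e$ vanishing on $H$ there is $z\in[0,N]$ such that, for all $i,j,\tau$,*
$$e(c)\ge(N-z)^q,\qquad e(c_j)\ge(z-j)_+^q,\qquad L_{i,\tau}(e)\ge\min\{0,\varphi_{i,\tau}(z)\}.$$

*(b) For every $z\in[0,N]$ and $T\subseteq\{1,\dots,N\}$ there is $e^{z,T}\in P^0$ for which the first two inequalities are equalities and, for all $\tau$,*
$$L_{i,\tau}(e^{z,T})=\begin{cases}\varphi_{i,\tau}(z)&\text{if } i\in T,\\ 0&\text{otherwise.}\end{cases}$$

**Proof:** (a) Since $c_N$ is fitted exactly and $f\le g$, we have $f\le N$ everywhere. Hence $g(h_i)=\beta_i$ for all $i$. Put $z=\max\{0,f(c_0)\}$. The first inequality follows from $f(c)\le z$ and $g(c)\ge3N$. The second follows from $g(c_j)\ge f(c_j)\ge f(c_0)$.

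Write $g(v_i)=\beta_{i-1}+\sigma$ with $0\le\sigma\le\Delta$. Then
$$e(u_i)\ge(\Delta-\sigma)^q,\qquad e(v_i)\ge\min\{\alpha_i-z,\ d_i+\sigma\}^q .$$
If the minimum is $\alpha_i-z$, then $L_{i,\tau}(e)\ge\varphi_{i,\tau}(z)$. For the other case, note that $d_i\ge N$ gives
$$\lambda\Delta^q\le(d_i+N)^q-d_i^q\le qN(2d_i)^{q-1}\le\Delta d_i^{q-1}.$$
By convexity,
$$(d_i+\sigma)^q+\lambda(\Delta-\sigma)^q\ge d_i^q+\lambda\Delta^q+q\sigma(d_i^{q-1}-\lambda\Delta^{q-1})\ge(\alpha_i-\tau)^q ,$$
so $L_{i,\tau}(e)\ge0$.

(b) Let $f=z$ up to $c_0$, and $f(c_j)=\max\{z,j\}$. Let $g(h_i)=\beta_i$, and let $g=\beta_N$ after $h_N$. On $u_i$ and $v_i$ let $g=\beta_i$ if $i\in T$, and $g=\beta_{i-1}$ otherwise. The errors at $(u_i,v_i)$ are $(0,(\alpha_i-z)^q)$ in the first case and $(\Delta^q,d_i^q)$ in the second. The remaining errors are as claimed. □

All the affine functions used below have non–negative coefficients on the coordinates of $e$. To show that one of them is non–negative on $P^0$, it therefore suffices to check the vectors covered by Lemma 2(a).

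### 3.2 The $l_1$–criterion

Here we construct a fooling set; see [9] for this method. The rank argument at the end is from [7].

**Proposition 3** *For $q=1$ and the chain $X_N$, every formulation of arity $r$ has size at least $N^2/(r+1)^2$.*

**Proof:** For $1\le i\le N$ and $\tau\in\{0,\dots,N-1\}$, put $\psi^{i,\tau}(e)=e(c_\tau)+L_{i,\tau}(e)$. Since $\varphi_{i,\tau}(z)=\tau-z$, Lemma 2 shows that $\psi^{i,\tau}\ge0$ on $P^0$ and that
$$\psi^{i,\tau}(e^{z,T})=\begin{cases}(\tau-z)_+&\text{if } i\in T,\\ (z-\tau)_+&\text{otherwise.}\end{cases}$$

Form a square matrix $S$ of such values, indexed by the $N^2$ pairs $(i,z)$ with $i,z\in\{1,\dots,N\}$. Row $(i,z)$ corresponds to $e^{z,T}$, where $T$ omits only $i$. Column $(i,z)$ corresponds to $\psi^{i,z-1}$. The diagonal entries equal 1.

Take distinct pairs $(i,z)$ and $(i',z')$ with $z\le z'$. If $i\ne i'$, the entry in row $(i',z')$ and column $(i,z)$ is zero. If $i=i'$, then $z<z'$, and the entry in row $(i,z)$ and column $(i',z')$ is zero.

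By Lemma 1, $S$ is a sum of $s$ non–negative matrices $S_l$ of rank at most $r+1$. Each of them inherits the zeros of $S$. So the entrywise product of $S_l$ with its transpose is diagonal, and it has rank at most $(r+1)^2$. Hence $S_l$ has at most $(r+1)^2$ non–zero diagonal entries, and $s(r+1)^2\ge N^2$. □

### 3.3 The $l_q$–criterion for $1<q<\infty$

For $q>1$ the optimal height $z$ varies continuously with the weights. This gives infinitely many inequalities, and a much stronger bound.

Let $k\ge1$ be an integer, $B=9k^4$ and $N=kB$. Divide $\{1,\dots,N\}$ into $k$ blocks of size $B$. A *transversal* is a set $\iota=\{i_1,\dots,i_k\}$ with $i_j$ in the $j$th block. For $0\le j\le k$, we say that a set $T$ has *type $j$ on $\iota$* if $T\cap\iota=\{i_1,\dots,i_j\}$. The next lemma says that one constraint can serve only a few types.

**Lemma 3** *Let $q>1$, and suppose that the set $P_q$ of $X_N$ has a formulation of size $s$ and arity $r$. Then there are non–negative matrices $M_1,\dots,M_s$ of rank at most $r+1$, with rows indexed by the sets $T$ and columns by the transversals $\iota$, such that*

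*(i) $1\le\sum_lM_l(T,\iota)\le2$ for all $T$ and $\iota$;*

*(ii) for each $l$ and $\iota$, there are at most $r+1$ values of $j$ for which $M_l(T,\iota)\neq0$ for some $T$ of type $j$ on $\iota$.*

**Proof:** *Step 1: inequalities with prescribed zeros.* Take numbers $0<\theta_0<\dots<\theta_k<\frac12$ and a transversal $\iota$. We construct strictly convex functions $\Phi_0,\dots,\Phi_k$ on $[0,N]$ such that $\Phi_j$ has minimum 0, attained at $\theta_j$. Let
$$\Phi_0(z)=z^q+w_0(N-z)^q-\mu ,$$
where $w_0=(\theta_0/(N-\theta_0))^{q-1}$ and $\mu$ is chosen so that $\Phi_0(\theta_0)=0$. Then put
$$\Phi_j=\Phi_{j-1}+w_j\varphi_{i_j,\tau_j},$$
with $w_j$ and $\tau_j$ chosen as follows.

The function $\varphi_{i,\tau}$ is convex. Its derivative is at most $-1$ and does not depend on $\tau$. Since $\Phi_{j-1}'(\theta_j)>0$, there is a unique $w_j>0$ with $\Phi_j'(\theta_j)=0$. It satisfies
$$w_j\le\Phi'_{j-1}(\theta_j)\le\Phi_0'(\tfrac12).\tag{1}$$
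For $\tau_j=\theta_j$, the minimum of $\Phi_j$ is $\Phi_{j-1}(\theta_j)>0$. For $\tau_j=\theta_{j-1}$ it is negative, because $\Phi_j(\theta_{j-1})=0$. So some $\tau_j\in(\theta_{j-1},\theta_j)$ makes it zero. Note that $\tau_1<\dots<\tau_k$.

Define
$$\psi^\iota(e)=e(c_0)+w_0e(c)-\mu+\sum_{j=1}^kw_jL_{i_j,\tau_j}(e).$$
For $e$ and $z$ as in Lemma 2(a),
$$\psi^\iota(e)\ge\Phi_0(z)+\sum_{j:\,\tau_j<z}w_j\varphi_{i_j,\tau_j}(z).$$
The right side is one of the numbers $\Phi_j(z)$, so $\psi^\iota\ge0$ on $P^0$. By Lemma 2(b),
$$\psi^\iota(e^{\theta_j,T})=0\quad\text{whenever $T$ has type $j$ on }\iota .\tag{2}$$

Now fix $z^*\in(0,\frac12)$ and let $\theta_0\to\frac12$. By (1), the weights $w_1,\dots,w_k$ tend to 0. The function $\Phi_0$ tends to a strictly convex function with minimum 0 at $\frac12$. Hence $\psi^\iota(e^{z^*,T})$ tends to a positive constant, uniformly in $T$, $\iota$ and $\theta_1,\dots,\theta_k$. For $\theta_0$ close enough to $\frac12$ there is therefore $\eta>0$ with
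$$\eta\le\psi^\iota(e^{z^*,T})\le2\eta\quad\text{for all }T,\iota .\tag{3}$$

*Step 2: zeros in general position.* Write $\gamma_l(z,T)$ for $\gamma_l(e^{z,T})$, with $\gamma_l$ as in Lemma 1. Take a strictly increasing sequence of positive numbers tending to $\frac12$. Among its infinite subsets choose one, $Z$, that minimizes $\sum_{l,T}\dim V_{l,T}$, where
$$V_{l,T}=\operatorname{span}\{\gamma_l(z,T):z\in Z\}.$$
By minimality, a subspace that does not contain $V_{l,T}$ contains $\gamma_l(z,T)$ for only finitely many $z\in Z$.

Fix $z^*\in Z$. Choose $\theta_0<\dots<\theta_k$ successively in $Z$, with $\theta_0$ close enough to $\frac12$ for (3). When choosing $\theta_j$, require that
$$\gamma_l(\theta_j,T)\in U\ \Longrightarrow\ V_{l,T}\subseteq U\tag{4}$$
for all $l,T$ and every subspace $U$ spanned by some, possibly none, of the vectors $\gamma_l(\theta_i,T')$ with $i<j$. There are finitely many such conditions, and each excludes finitely many elements of $Z$. So the choice is possible.

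Apply Lemma 1 to the resulting functions $\psi^\iota$, and put
$$M_l(T,\iota)=\eta^{-1}\langle\psi^\iota_l,\gamma_l(z^*,T)\rangle .$$
These matrices are non–negative and have rank at most $r+1$. Property (i) is (3).

For (ii), suppose that for each $j$ in a set $J$ there is $T_j$ of type $j$ on $\iota$ with $M_l(T_j,\iota)\ne0$. By (2) and the non–negativity of the terms in Lemma 1, the vector $\psi_l^\iota$ is orthogonal to all the vectors $\gamma_l(\theta_j,T_j)$, $j\in J$. It is not orthogonal to any $V_{l,T_j}$, since that space contains $\gamma_l(z^*,T_j)$. So the span of these vectors contains no $V_{l,T_j}$. By (4), none of them lies in the span of the preceding ones. Hence $|J|\le r+1$. □

From now on $T$ is a uniformly random subset of $\{1,\dots,N\}$. We write $\mathbb E(\,\cdot\mid\iota,j)$ for the expectation conditional on $T$ having type $j$ on $\iota$. This event has probability $2^{-k}$. The passage to a well–spread subfamily in the next proof is borrowed from lifting theorems in communication complexity [11, 15].

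**Lemma 4** *Let $\nu(T)$ be a function with $0\le\nu\le8^k$ and $\mathbb E\nu=1$. For each $j$ and each $D>0$, the proportion of transversals $\iota$ with $\mathbb E(\nu\mid\iota,j)>D$ is at most $(3k^2)^{-\log_2(D/6)}$.*

**Proof:** Put $t=3k$ and $\kappa=kt=\sqrt B$. Let $\mathcal F$ be the family of transversals in question, and assume that it is non–empty. Choose an inclusion–maximal set $I$ contained in at least $\kappa^{-|I|}|\mathcal F|$ members of $\mathcal F$. Let $\mathcal F'$ consist of the members containing $I$. Then
$$|\mathcal F|\le\kappa^{|I|}B^{k-|I|}=\kappa^{-|I|}B^k ,$$
so it suffices to prove that $D<6\cdot2^{|I|}$.

By maximality, a uniformly random $\iota\in\mathcal F'$ contains a given set $I'$ disjoint from $I$ with probability at most $\kappa^{-|I'|}$. Hence, for every set $U$ with $|U|\le\kappa$,
$$\mathbb E_\iota\,2^{|\iota\cap U|}\le2^{|I|}\sum_{I'\subseteq U\setminus I}\kappa^{-|I'|}\le2^{|I|}(1+1/\kappa)^\kappa\le3\cdot2^{|I|}.\tag{5}$$

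Let $\chi(T)$ be $2^k$ times the proportion of $\iota\in\mathcal F'$ on which $T$ has type $j$. Then $\mathbb E(\nu\chi)>D$. Whether type $j$ requires an index to lie in $T$ depends only on its block, so the requirements of different transversals never conflict. For independent random $\iota_1,\dots,\iota_t\in\mathcal F'$ we thus have
$$\mathbb E\chi^t=\mathbb E\,2^{kt-|\iota_1\cup\dots\cup\iota_t|}=\mathbb E\prod_{a=1}^t2^{|\iota_a\cap(\iota_1\cup\dots\cup\iota_{a-1})|}\le(3\cdot2^{|I|})^t ,$$
by repeated use of (5). Hölder's inequality now gives
$$D<\mathbb E(\nu\chi)\le(\mathbb E\nu)^{1-1/t}\,(\mathbb E(\nu\chi^t))^{1/t}\le 8^{k/t}\cdot3\cdot2^{|I|}=6\cdot2^{|I|}.\qquad\square$$

**Proposition 4** *Let $1<q<\infty$ be fixed. For every large $n$ there is a chain of $n$ points, with integer observations of size $O(n^2)$, for which every formulation of $P_q$ of arity at most $n^{1/20}$ has size at least*
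$$n^{(1/25-o(1))\log_2n}.$$
*In particular, every second–order cone formulation of $P_2$ for this chain has total dimension $n^{\Omega(\log n)}$.*

**Proof:** Deleting points of $X$ replaces $P_q$ by a projection. So it suffices to treat $X_N$ with $N=9k^5$, where $k$ is the largest integer with $4N+3\le n$. Consider a formulation of size $s$ and arity $r\le n^{1/20}$, and put $R=r+1=O(k^{1/4})$. We may assume $s\le2^k$, since otherwise the bound holds. Let $M_l$ be as in Lemma 3, and put $a_l(\iota)=\mathbb E\,M_l(T,\iota)$. By (i), $\sum_la_l(\iota)\le2$.

Fix $l$, and consider the normalized columns $M_l(\cdot,\iota)/a_l(\iota)$ with $a_l(\iota)\ge4^{-k}$. They are non–negative, have mean 1, and are bounded by $2\cdot4^k\le8^k$. Choose among them a basis of their span with determinant of largest absolute value, as in [3]. By Cramer's rule, each normalized column has coefficients in $[-1,1]$ in this basis. It is therefore pointwise at most $R\nu_l$, where $\nu_l$ is the average of the basis. If there are no such columns, put $\nu_l=1$. In both cases $\nu_l$ satisfies the hypotheses of Lemma 4.

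A column with $a_l(\iota)<4^{-k}$ has all its conditional means at most $2^{-k}$. Thus, for all $l,\iota,j$,
$$\mathbb E(M_l(T,\iota)\mid\iota,j)\le2^{-k}+R\,a_l(\iota)\,\mathbb E(\nu_l\mid\iota,j).$$

Put $D=k/(3R^2)$. Suppose that some transversal $\iota$ satisfies $\mathbb E(\nu_l\mid\iota,j)\le D$ for all $l$ and $j$. Using (i) and then (ii), we obtain
$$k+1\le\sum_{l=1}^s\sum_{j=0}^k\mathbb E(M_l(T,\iota)\mid\iota,j)\le R\,(s2^{-k}+2RD)\le R+\tfrac23k ,$$
which is false for large $k$. So every transversal belongs to one of $s(k+1)$ families of the kind bounded in Lemma 4. Therefore
$$s(k+1)\ge(3k^2)^{\log_2(k/(18R^2))}\ge k^{(1-o(1))\log_2k}.$$
Since $k=\Theta(n^{1/5})$, the assertion follows. □

## 4 2–Isotonic $l_q$–regression problem in $\mathbb R^4$

We turn from formulations to arbitrary algorithms. Quadratic lower bounds for flow problems have been derived from the strong exponential time hypothesis [14]. That hypothesis has recently been refuted; see the account in [2]. We start instead from general Boolean circuits, for which, to our knowledge, no exponential improvement on exhaustive search is known. Reductions from richer satisfiability problems were advocated in [1]. We split the inputs into two halves as in [21], and use capacities growing exponentially with the depth as in [10].

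In this section $q$ is a fixed positive integer. Consider a digraph $(V,A)$ with positive integer capacities $c_{uv}$, parallel arcs being allowed. Some vertices $h$, the *terminals*, are given non–empty sets $Z_h\subseteq\{1,\dots,R\}$. Let $\Gamma^*$ be the minimum of
$$\Gamma(\theta)=\sum_{uv\in A}c_{uv}(\theta_u-\theta_v)_+$$
over all $\theta\in\mathbb R^V$ with $\theta_h\in Z_h$ for every terminal $h$.

**Lemma 5** *One can construct a weighted instance on $n=O(|V|+|A|+\sum_h|Z_h|)$ points of $\mathbb Z^4$ whose optimal value, known to within 1, determines $\Gamma^*$ to within $\frac14$. Its data are integers bounded by a polynomial in $n$, $R$ and the total capacity. The construction takes $O(n\log n)$ arithmetic operations.*

**Proof:** Subdivide every arc, giving both halves its capacity. This preserves $\Gamma^*$ and makes the graph simple and bipartite. Let $C$ be the new total capacity, and put
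$$Y=2^{q+4}CR^2,\qquad G=qY^{q-1}.$$

*The order.* There is one point for each vertex, and one point for each arc, lying above its two ends. Below some vertices $v$ we hang *pairs* $x'\prec x\prec v$. There are no relations other than those implied by transitivity.

To realize this order, take an integer $K>|V|$. Place the $i$th vertex of one side at $(i,-i,-K,-K)$, the $j$th vertex of the other side at $(-K,-K,j,-j)$, and an arc joining them at $(i,-i,j,-j)$. If $v$ has $b$ pairs, place the $a$th at
$$x=v-\epsilon\,(a,\,b+1-a,\,0,\,0),\qquad x'=x-\epsilon\,(0,0,1,1),$$
where $\epsilon=1/(n+1)$. Finally multiply all coordinates by $n+1$.

*The data.* For the moment we allow *hard* points, which must be fitted exactly.

* A vertex has observation 0. Its weight is $GC$ if it is a terminal, and 0 otherwise.
* An arc $uv$ has observation $-Y$ and weight $c_{uv}$. It also has a pair below $v$. In this pair $x$ has observation $Y$ and weight $c_{uv}$, and $x'$ is hard with observation $3Y$.
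* A terminal with $Z_h=\{\tau_0<\tau_1<\cdots\}$ has a pair for each $\tau_i$. In this pair $x$ is hard with observation $\tau_i$, and $x'$ has observation $\tau_i+1$. The point $x'$ is hard if $i=0$, and has weight $GC(\tau_i^q-\tau_{i-1}^q)$ otherwise.

Put $E_0=2CY^q+GC\sum_h(\max Z_h)^q$. We claim that the optimal value $E$ satisfies
$$E_0+G\Gamma^*\le E\le E_0+G(\Gamma^*+\tfrac18).\tag{6}$$

*The lower bound in (6).* Let $f\le g$ fit the hard points. We may assume that their values lie in $[-Y,3Y]$. Put $\theta_v=f(v)$.

The error at an arc $uv$ is at least $(Y+\max\{\theta_u,\theta_v\})^q$. In its pair we have $g(x)\ge3Y$, so the error at $x$ is at least $(Y-\theta_v)_+^q$. By convexity, these two errors add up to at least $2Y^q+G(\theta_u-\theta_v)_+$.

Consider a terminal $h$. If $\theta_h<\tau_i$, the corresponding point $x$ is fitted by $g$, so the error at $x'$ is at least 1. Hence $\theta_h\ge\tau_0\ge1$. Let $\theta'_h$ be the largest element of $Z_h$ not exceeding $\theta_h$. Then $h$ and its pairs of the third kind cost at least
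$$GC\big(\theta_h^q+(\max Z_h)^q-(\theta'_h)^q\big)\ge GC\big((\max Z_h)^q+\theta_h-\theta'_h\big).$$
Replacing each $\theta_h$ by $\theta_h'$ increases $\Gamma$ by at most $C\sum_h(\theta_h-\theta'_h)$, and makes $\theta$ admissible. Summing the costs gives the lower bound.

*The upper bound in (6).* Take an optimal $\theta$; we may assume $\theta\in[0,R]^V$. Put $f(v)=\theta_v$ on vertices, $f=\max\{\theta_u,\theta_v\}$ on each arc $uv$, and $g=3Y$ on all these points. On both points of a pair, let $(f,g)$ be

* $(\theta_v,3Y)$ for the pair of an arc $uv$;
* $(\tau_i,\tau_i+1)$ for the pair of $\tau_i\in Z_h$ with $\tau_i\le\theta_h$;
* $(\theta_h,\tau_i)$ for the pair of $\tau_i\in Z_h$ with $\tau_i>\theta_h$.

These functions are isotonic and fit the hard points. For $|a|\le R$ we have $(Y+a)^q\le Y^q+Ga+2^qR^2Y^{q-2}$. So the cost exceeds $E_0+G\Gamma^*$ by at most $2^{q+1}CR^2Y^{q-2}\le G/8$.

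*Removing the hard points.* Let $W$ be the total weight of the other points, and put $\eta=1/(8qW(4Y)^{q-1})$. Give each hard point the integer weight $W(4Y)^q\eta^{-q}$. Since $E\le W(4Y)^q$, an optimal pair for the new instance fits each of these points to within $\eta$. Take such a pair with values in $[-Y,3Y]$, and move every value within $\eta$ of an integer to that integer. This is a non–decreasing map, so it preserves isotonicity. It makes the hard points fit exactly, and adds at most $Wq(4Y)^{q-1}\eta=\frac18$ to the cost of the others.

Thus the new optimal value lies in $[E-\frac18,E]$. Multiply all weights by 8. The lemma follows from (6) and $G\ge1$. □

**Proposition 5** *Let $q$ be a fixed positive integer. A Boolean circuit with $2k$ inputs, $S$ binary gates and depth $\delta$ can be transformed, in time $2^k(S+k)^{O(1)}$, into a weighted 2–isotonic $l_q$–regression instance on $O(2^k(S+k))$ points of $\mathbb Z^4$. Its data are integers of $O(k+\delta)$ bits, and its optimal value, known to within 1, decides whether the circuit is satisfiable.*

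*Consequently, suppose that for some $0<\epsilon\le1$ the optimal value of $n$–point instances with $L$–bit data can be computed to within 1 in time $n^{2-\epsilon}L^{O(1)}$. Then satisfiability of circuits with $v$ inputs and $S$ gates can be decided in time $2^{(1-\epsilon/2)v}(S+v)^{O(1)}$.*

**Proof:** We may assume that every gate has a path to the output gate. Write an input as $(a,b)$ with $a,b\in\{0,1\}^k$. For each gate $\gamma$ put
$$\lambda_\gamma=2+12\sum_{\gamma'}\lambda_{\gamma'},$$
where $\gamma'$ runs, with multiplicity, over the gates that read $\gamma$. There are at most $2^\delta$ paths from $\gamma$ to the output, so $\lambda_\gamma\le2(\delta+1)24^\delta$. Also $S\le2^\delta$.

*The network.* We build one copy of the circuit for each $b$. Each input or gate $\alpha$ is represented by two vertices $\alpha^0,\alpha^1$. For the first $k$ inputs these are terminals shared by all copies. There are two further terminals, $o_0$ and $o_1$. For each of the last $k$ inputs, $\alpha^i$ means $o_1$ if $b$ gives that input the value $i$, and $o_0$ otherwise.

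A gate $\gamma$ reading $\alpha$ and $\beta$ has four more vertices $\gamma^{ij}$, $i,j\in\{0,1\}$, and the following arcs.

* The vertex $\gamma^{ij}$ receives arcs of capacity $6\lambda_\gamma$ from $\alpha^i$ and from $\beta^j$. It sends an arc of capacity $9\lambda_\gamma$ to $o_0$.
* The vertex $\gamma^t$ receives an arc of capacity $2\lambda_\gamma$ from each $\gamma^{ij}$ with $\gamma(i,j)=t$. It sends an arc of capacity $\lambda_\gamma$ to $o_0$.

In each copy, the vertex $\gamma^0$ of the output gate sends an extra unit arc to $o_0$. Finally, $o_0$ is joined to every other terminal by unit arcs in both directions.

*Its cuts.* Given $a$, call a terminal *on* if it is $o_1$, or if it is $\alpha^i$ and $a$ gives the input $\alpha$ the value $i$. Among the vertex sets whose terminals are exactly those that are on, let $U$ minimize the capacity of the leaving arcs.

We claim that $\gamma^{ij}\in U$ exactly when both its in–neighbours lie in $U$, and that $\gamma^t\in U$ exactly when at least one of its in–neighbours does. Indeed, moving a vertex $\gamma^{ij}$ that violates this rule saves at least $3\lambda_\gamma$ on the arcs listed for it, and costs at most $2\lambda_\gamma$ on its remaining arc. Moving a vertex $\gamma^t$ that violates the rule saves at least $\lambda_\gamma$, and costs at most $1+12\sum_{\gamma'}\lambda_{\gamma'}<\lambda_\gamma$.

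By induction, $\gamma^t\in U$ exactly when $\gamma$ has value $t$ on $(a,b)$. Each gate then contributes $(0+6+6+9+1)\lambda_\gamma$ to the cut, whatever its inputs are. So the minimum capacity is $\kappa+n_0(a)$, where
$$\kappa=22\cdot2^k\sum_\gamma\lambda_\gamma+k+1$$
and $n_0(a)$ is the number of $b$ for which the circuit rejects $(a,b)$.

*The terminal values.* Put $\Lambda=\kappa+2^k+1$, and identify the vectors $a$ with the integers $1,\dots,2^k$. For each $a$, put into $Z_h$ the number $\Lambda a+1$ if $h$ is on for $a$, and $\Lambda a$ otherwise.

If the terminal values do not all come from the same $a$, the unit arcs at $o_0$ give $\Gamma\ge\Lambda-1=\kappa+2^k$. Suppose that they all come from $a$. The number $\Gamma(\theta)$ is the integral over $t$ of the capacity leaving $\{v:\theta_v>t\}$. The interval $\Lambda a<t<\Lambda a+1$ contributes at least $\kappa+n_0(a)$, and a two–valued $\theta$ attains this total. Therefore
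$$\Gamma^*=\kappa+\min_an_0(a).$$
This integer is smaller than $\kappa+2^k$ if and only if the circuit is satisfiable. It remains to apply Lemma 5. □

For $q=1$, Propositions 2 and 5 show that the exponent 2 is optimal in every fixed dimension $d\ge4$, unless circuit satisfiability can be sped up exponentially. A deterministic speed–up of this kind would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [22]. For circuits of depth $O(k)$, the numbers in the reduction are bounded by a polynomial in $n$.

Several questions remain. All our lower bounds use varying weights, and we do not know whether Proposition 5 holds for unit weights or in dimensions 2 and 3. Proposition 4 concerns exact formulations and implies no bound on running time. We do not know whether formulations of bounded arity and size $n^{O(\log n)}$ exist, even for total orders.
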